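# The Sample Complexity of Private Convex Optimization under Sharp Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the sample complexity of private stochastic convex optimization when the population loss grows sharply: $f(x)\ge f(x^\star)+\lambda\|x-x^\star\|_2$. This is the case $\kappa=1$ left open by Asi, Levy and Duchi, who asked whether privacy can have exponentially small cost there. Let $K=L/\lambda$, where $L$ is the Lipschitz constant. Under pure privacy the optimal error decays as $\exp(-\Theta(n\varepsilon/(Kd)))$. Under approximate privacy in high dimension there is instead a threshold, at
$$n\asymp K^2\log(2+d/K^2)+(K/\varepsilon)\log(1+\varepsilon/\delta).$$
Above it, a private algorithm returns $x^\star$ exactly. Below it, no private algorithm achieves even constant relative accuracy. The first term is a cost of privacy that does not depend on $\varepsilon$, and its dependence on $d$ appears in neither non-private optimization nor private empirical risk minimization. The lower bound combines error-correcting codes with a tracing argument. The matching upper bound rests on an inequality for Minkowski sums of random convex sets.

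## 1 Introduction

In stochastic convex optimization (SCO), we observe i.i.d. samples $S_1,\dots,S_n$ from a distribution $P$ and aim to solve
$$\operatorname*{minimize}_{x\in\mathcal X}\ f(x):=\mathbb E_{S\sim P}[F(x;S)].\tag{1}$$
The losses are convex and $L$-Lipschitz, and $\mathcal X\subset\mathbb R^d$ lies in a ball of radius $R$. Under differential privacy (DP), the optimal excess loss is the non-private rate plus the rate of private empirical risk minimization (ERM) [5, 12].

Asi, Levy and Duchi [4] showed that the rates improve when $f$ has $\kappa$-growth, meaning $f(x)-f(x^\star)\ge\frac\lambda\kappa\|x-x^\star\|^\kappa$. For $\kappa>1$ their privacy cost scales as $(d/n\varepsilon)^{\kappa/(\kappa-1)}$ under pure DP and as $(\sqrt d/n\varepsilon)^{\kappa/(\kappa-1)}$ under approximate DP. The exponent diverges at $\kappa=1$, where non-private methods converge linearly [22]. They single out this case as the most interesting remaining gap and ask whether its privacy cost can be exponentially small.

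One can run their convex optimization procedure repeatedly, halving the distance to $x^\star$ each time. With $K=L/\lambda$, this reaches distance $\alpha R$ under approximate DP from $\widetilde O((K^2+K\sqrt d/\varepsilon)\log(1/\alpha))$ samples. We determine exactly how far such bounds can be improved.

Let $n^\star$ be the number of samples that an $(\varepsilon,\delta)$-DP algorithm needs to get within distance $\alpha R$ of $x^\star$ with probability $1-\beta$. We prove
$$\boxed{\,n^\star\asymp K^2\log\frac1\beta+K^2\log\Big(1+\frac d{K^2}\Big)+\frac K\varepsilon\min\Big\{d\log\frac1\alpha+\log\frac1\beta,\ \log\Big(1+\frac\varepsilon\delta\Big)\Big\}\,}\tag{2}$$
with universal constants and in every dimension. The formula covers pure privacy ($\delta=0$) and exact recovery ($\alpha=0$). Corollary 1 gives the parameter range. Three consequences follow.

- **Pure privacy has exponentially small cost.** At constant confidence, once $n\gtrsim K^2+Kd/\varepsilon$, the optimal error is $R\exp(-\Theta(n\varepsilon/(Kd)))$.
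- **Approximate privacy is all or nothing.** If $d\ge\log(1+\varepsilon/\delta)$, then (2) does not depend on $\alpha$. Locating $x^\star$ within $R/4$ is as hard as finding it exactly. The usual $\sqrt d$ dependence disappears.
- **Private SCO is harder than non-private SCO and private ERM combined.** At constant accuracy and confidence, stochastic gradient descent needs $O(K^2)$ samples. Private ERM with a sharp *empirical* loss is solvable exactly from $O((K/\varepsilon)\log(1+\varepsilon/\delta))$ samples. Both bounds are dimension-free, whereas private SCO needs $\Omega(K^2\log(d/K^2))$ samples.

Section 3 shows that ERM recovers a sharp minimizer exactly, even after samples are deleted adversarially. Section 4 turns this into private algorithms. Section 5 gives the lower bounds, including our main construction, which accounts for the middle term of (2).

Two results along the way do not involve privacy. We bound the number of random convex sets needed for their sum to contain a given point. We also show that exact recovery of a sharp minimizer takes $\Theta(K^2\log(2+d/K^2))$ samples, so the dimension has no effect until it exceeds $K^2$.

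### 1.1 Related work

Su, Hu and Wang [20] obtained rates under growth conditions concurrently with [4]. The high-dimensional lower bounds in both papers concern $\kappa\ge2$. For $1<\kappa<2$, the lower bounds of [4] and of Menart et al. [16] are one-dimensional. The closest work on exponential private rates is by Asi, Chadha, Cheng and Duchi [3], who study smooth interpolation problems with quadratic growth. The privacy terms in their sample complexities scale as $d\log(1/\alpha)$ for pure DP and $\sqrt d\log(1/\alpha)$ for approximate DP, and they prove the first tight. We assume neither smoothness nor interpolation.

Without privacy, Shapiro and Homem-de-Mello [18] showed that ERM eventually finds a sharp minimizer exactly. For general convex losses, ERM needs a sample size linear in $d$ [11]. Carmon, Livni and Yehudayoff [8] proved a nearly matching upper bound by splitting each loss into a linear part and a nonnegative part. We use their splitting but avoid their covering argument. Our potential function is adapted from the formula used to estimate statistical dimension in conic geometry [2].

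Our algorithm belongs to the propose-test-release family [9, 19]. Its test is a version of Kohli and Laskowski's stable-subset test [14]; see also [15]. What is new is the sample size at which the test passes. Our main lower bound follows the tracing approach to privacy [7, 10], applied to which coordinates a sample reveals. The other lower bounds are standard two-point and packing [13] arguments.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(R)$ for the centered ball of radius $R$, and $\odot$ for the coordinatewise product. A compact convex set $A$ has projection map $\Pi_A$ and support function $h_A(v)=\max_{a\in A}\langle a,v\rangle$. Sums of sets are Minkowski sums. Logarithms are natural, $1/0=\infty$, and $C,C_0$ denote universal constants.

**Assumptions.** The domain $\mathcal X\subset\mathbb B(R)$ is closed and convex. Each $F(\cdot;s)$ is convex and $L$-Lipschitz, and each $F(x;\cdot)$ is integrable. Algorithms know $F$ but not $P$.

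**Assumption 1 (sharp growth).** There is $x^\star\in\mathcal X$ such that $f(x)-f(x^\star)\ge\lambda\|x-x^\star\|$ for all $x\in\mathcal X$, where $K:=L/\lambda\ge1$.

This is the growth assumption of [4] with $\kappa=1$. An algorithm with output $\hat x\in\mathcal X$ is *$(\alpha,\beta)$-accurate* for $F$ if $\Pr(\|\hat x-x^\star\|\le\alpha R)\ge1-\beta$ for every $P$ satisfying Assumption 1. The excess loss always lies between $\lambda\|\hat x-x^\star\|$ and $L\|\hat x-x^\star\|$. Throughout, $0\le\alpha\le1/4$ and $0<\beta\le1/10$.

**Differential privacy.** An algorithm $\mathsf A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathsf A(\mathcal S)\in E)\le e^\varepsilon\Pr(\mathsf A(\mathcal S')\in E)+\delta$ for every event $E$ and all datasets $\mathcal S,\mathcal S'$ differing in one entry. Integrating over level sets gives, for $\psi\ge0$,
$$\mathbb E\,\psi(\mathsf A(\mathcal S))\le e^\varepsilon\,\mathbb E\,\psi(\mathsf A(\mathcal S'))+\delta\sup\psi.\tag{3}$$
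For datasets differing in at most $N$ entries, iterating the definition gives
$$\Pr(\mathsf A(\mathcal S)\in E)\le e^{\varepsilon N}\Pr(\mathsf A(\mathcal S')\in E)+(e^{\varepsilon N}-1)\delta/\varepsilon.\tag{4}$$
We define $n^\star$ as the least $n$ at which every $\mathcal X$ and $F$ admit an $(\varepsilon,\delta)$-DP, $(\alpha,\beta)$-accurate algorithm.

**Probabilistic tools.** For a standard Gaussian vector $Z$, we use integration by parts, $\mathbb E[Z\psi(Z)]=\mathbb E\nabla\psi(Z)$, and the Poincaré inequality, $\operatorname{Var}\psi(Z)\le\mathbb E\|\nabla\psi(Z)\|^2$. For a random variable $Y\ge0$, Hölder's inequality gives
$$\mathbb EY\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}.\tag{5}$$

## 3 Exact recovery by empirical risk minimization

A point minimizes a sum of convex functions when the sum of their subdifferentials contains zero. We therefore begin with a statement about random sets. The proofs for this section are in Appendix A.

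**Theorem 1.** *Let $0<\gamma\le1$. Let $A_1,\dots,A_m\subset\mathbb R^d$ be independent random compact convex sets with $0\in A_i\subset\mathbb B(1)$ and $\mathbb E\,h_{A_i}(v)\ge\gamma\|v\|$ for all $v$. If $u\in\mathbb R^d$ and*
$$m\ge C_0\big(\gamma^{-1}\|u\|+\gamma^{-2}\log(2+\gamma^2d)\big),$$
*then $\Pr(u\notin A_1+\dots+A_m)\le e^{-\gamma m/10}$.*

*Sketch of the proof.* We track the root mean square distance $w$ from a Gaussian vector to an optimally dilated copy of the partial sum, centered at $u$. A greedy step reduces $w$ by about $\gamma^2w$, which alone would cost a factor $\log d$. Once $w\le1/\gamma$, Gaussian smoothing gives the larger decrease $\gamma\sqrt{\gamma w}$. The process then ends within $O(\gamma^{-2})$ further steps.

**Theorem 2.** *Let Assumption 1 hold, let $k\ge0$ be an integer, and suppose*
$$n\ge C\big(K^2\log(1/\beta)+K^2\log(1+d/K^2)+Kk\big).$$
*With probability at least $1-\beta$, for every $I\subset[n]$ with $|I|\le k$, the point $x^\star$ is the unique minimizer of $\sum_{i\notin I}F(\cdot;S_i)$ over $\mathcal X$.*

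The analysis of the inverse sensitivity mechanism in [4] assumes growth of the empirical loss $f_{\mathcal S}=\frac1n\sum_iF(\cdot;S_i)$. The next example shows that this growth can be very weak at our sample sizes. It also shows that Theorem 2 fails if samples are replaced instead of deleted.

**Proposition 1.** *Let $d\ge Cn^5$. There is an instance on $\mathbb B(1)$ with $L=1$, $K=5$ and $x^\star=0$ for which, with probability at least $0.98$:*

1. *some unit vector $v$ has $f_{\mathcal S}(v)-f_{\mathcal S}(0)\le1/(2n)$;*
2. *one sample can be replaced so that every empirical minimizer has norm at least $1/2$.*

## 4 Private algorithms with optimal sample complexity

In view of Proposition 1, we test stability under deletions only. Given $k<n$, say that a set $J\subset[n]$ with $|J|\ge n-k$ *certifies* $x$ if $x$ is the unique minimizer of $\sum_{i\in J'}F(\cdot;s_i)$ for every $J'\subset J$ of size $n-k$.

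> **Algorithm 1: Release of a certified minimizer**
>
> **Input:** data $s_1,\dots,s_n$, parameters $\varepsilon,\delta>0$, and a fixed $x_0\in\mathcal X$.
>
> 1. Set $\tau=\lceil\varepsilon^{-1}\log(1+\varepsilon/\delta)\rceil$ and $k=4\tau+1$.
> 2. Draw $T\in\{0,\dots,2\tau\}$ with $\Pr(T=t)\propto e^{-\varepsilon|t-\tau|}$.
> 3. If a set of size at least $n-T$ certifies a point, return that point. Otherwise return $x_0$.

**Proposition 2.** *For $n>k$, Algorithm 1 is well defined and $(\varepsilon,\delta)$-DP. If $[n]$ certifies $x$, it returns $x$ with probability one. In particular, if $f_{\mathcal S}$ has sharp growth with constant $\lambda$ and $n>Kk$, it returns the exact empirical minimizer.*

Together with Theorem 2, this gives exact recovery under approximate DP. Rounding the output to a net gives the pure DP bound. Appendix B has the proofs.

**Theorem 3.** *Let $0<\varepsilon\le1$ and $0\le\delta\le1$. If $n$ is at least $C$ times the right side of (2), then there is an $(\varepsilon,\delta)$-DP, $(\alpha,\beta)$-accurate algorithm.*

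## 5 Lower bounds

We now show that each term of (2) is necessary. Here $\mathcal X=\mathbb B(R)$, and the proofs are in Appendix C.

### 5.1 A privacy cost that does not depend on $\varepsilon$

**Theorem 4.** *Let $K\ge6$ and $\Lambda:=8d/K^2\ge1$. There are a loss on a finite sample space and distributions $\{P_\theta\}$ satisfying Assumption 1 such that the following hold for all $n\le\frac{K^2}{128}\log\Lambda$.*

*(a) For all $\varepsilon,\delta\ge0$, every $(\varepsilon,\delta)$-DP algorithm satisfies*
$$\max_\theta\ \mathbb E_\theta\|\hat x-x^\star\|\ \ge\ R\Big(1-2\Lambda^{-1/16}-e^\varepsilon\Lambda^{-3/8}-\frac\delta8\log\Lambda\Big).$$

*(b) If $\Lambda\ge C$, every algorithm, private or not, has $\min_\theta\Pr_\theta(\hat x=x^\star)\le1/2$.*

Returning the origin has error at most $R$. So as $\Lambda\to\infty$ with $\delta\log\Lambda\to0$, part (a) says that a private algorithm gains nothing from the data. This remains true for $\varepsilon$ as large as $\frac14\log\Lambda$. Part (b) shows that the dependence on $d$ in Theorem 2 is optimal.

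*Sketch of the proof.* The minimizer is a sign vector $\theta$. Each sample reveals each coordinate with probability $\rho$, and its loss is the Euclidean error on the revealed coordinates. By itself this gives growth of order $\rho$, because a sparse error usually goes unnoticed.

We also reveal a code containing $\theta$ and penalize the distance to its convex hull. Every direction from $\theta$ into that hull is spread over many coordinates. This raises the growth to order $\sqrt\rho$, so we may take $\rho\asymp K^{-2}$.

The code has rate close to one, so it says little about coordinates that no sample reveals. A martingale identity writes the output's correlation with $\theta$ as its correlation on those coordinates plus one term per sample. Privacy makes each of the latter terms small.

### 5.2 Dependence on accuracy and confidence

**Theorem 5.** *Let $K\ge6$ and $0<\varepsilon\le1$. Then*
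$$n^\star\ge\frac{K^2}3\log\frac1{4\beta}\qquad\text{and}\qquad n^\star\ge\frac K{40\varepsilon}\min\Big\{d\log\frac1\alpha+\log\frac1\beta,\ \log\Big(1+\frac\varepsilon\delta\Big)\Big\}.$$

**Corollary 1.** *Formula (2) holds, with universal constants, whenever*
$$d\ge1,\quad K\ge6,\quad0\le\alpha\le\tfrac14,\quad0<\beta\le\tfrac1{10},\quad0<\varepsilon\le1,\quad0\le\delta\le\tfrac1{\log(3d)}.$$

*Proof.* Theorem 3 gives the upper bound, and Theorem 5 gives the first and third terms of the lower bound. An accurate algorithm has expected error at most $(\alpha+2\beta)R<R/2$. If $\Lambda$ exceeds a universal constant, the bound in Theorem 4(a) is at least $R/2$, which gives the middle term. Otherwise the middle term is $O(K^2)$ and the first term dominates it. ∎

Some restriction on $\delta$ is necessary. Running a non-private method on $O(K^2)$ points chosen at random from $O(K^2/\delta)$ is $(0,\delta)$-DP and achieves constant accuracy in every dimension.

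## Discussion

Formula (2) settles the statistical side of the case $\kappa=1$. The upper bound is information-theoretic: Algorithm 1 enumerates subsets and solves each ERM problem exactly. We do not know whether a polynomial-time algorithm attains the same sample complexity.

As in [4], our growth assumption forces a unique minimizer. If growth is measured by distance to a solution set, the lower bounds still apply, but the upper bound does not, and we leave that case open.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Let $Z\sim\mathsf N(0,I_d)$ and $\ell_0=\max\{1,\gamma\sqrt d\}$. For a compact convex set $M$ and $t\ge0$, define
$$w(M)^2=\inf_{\ell\ge\ell_0}\mathbb E\operatorname{dist}^2\big(Z,\ell(M-u)\big),\qquad q(t)=\begin{cases}\sqrt t,&t\le1,\\ \min\{t,\ell_0\},&t\ge1.\end{cases}$$
The function $q$ is nondecreasing, and $q(t)/t$ is nonincreasing.

**Lemma 1.** *If $u\notin M$, there is a probability measure $\nu$ on the unit sphere with the following property. For every compact convex $A$ with $0\in A\subset\mathbb B(1)$, the number $y=\int h_A\,d\nu$ satisfies*
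$$w(M)-w(M+A)\ge\tfrac1{400}\,y\,q\big(y\,w(M)\big).$$

*Proof.* Write $w=w(M)$. Since $u\notin M$, the expectation defining $w^2$ tends to infinity with $\ell$. Let $\ell$ be its smallest minimizer, and put $D=\ell(M-u)$. The set $D$ lies in a halfspace through the origin, so $w^2\ge1/2$.

Let $r(z)=z-\Pi_D(z)$. This map is 1-Lipschitz and is the gradient of the convex function $\frac12\operatorname{dist}^2(z,D)$. Its Jacobian $H$ therefore satisfies $0\preceq H\preceq I$ almost everywhere.

*Step 1: constructing $\nu$.* For $0<\sigma\le1$, optimality of $\ell$ gives
$$\mathbb E\operatorname{dist}^2(\sigma Z,D)=\sigma^2\,\mathbb E\operatorname{dist}^2(Z,D/\sigma)\ge\sigma^2w^2,$$
with equality at $\sigma=1$. Comparing left derivatives at $1$ yields $\mathbb E\langle r(Z),Z\rangle\le w^2$. By integration by parts,
$$\mathbb E\|H(Z)\|_F^2\le\mathbb E\operatorname{tr}H(Z)\le w^2.$$

Write $Z=(X+Y)/\sqrt2$ with $X,Y$ independent standard Gaussians. A bar will denote conditional expectation given $X$, as in $\bar r=\mathbb E[r(Z)\mid X]$. The Poincaré inequality in $Y$ gives $\mathbb E\|r(Z)-\bar r\|^2\le w^2/2$. Since $\mathbb E\|r(Z)\|^2=w^2$,
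$$\mathbb E\|\bar r\|^2\ge w^2/2\ge1/4.$$
The norm $\|\bar r\|$ is $2^{-1/2}$-Lipschitz in $X$, so the Poincaré inequality also gives $\operatorname{Var}(\|\bar r\|^2)\le2\,\mathbb E\|\bar r\|^2$. Hence $\mathbb E\|\bar r\|^4\le9(\mathbb E\|\bar r\|^2)^2$, and (5) yields $\mathbb E\|\bar r\|\ge w/5$.

Let $\nu$ be the law of $\bar r/\|\bar r\|$, weighted by $\|\bar r\|/\mathbb E\|\bar r\|$. Then for every $A$,
$$t:=\mathbb E\,h_A(\bar r)=y\,\mathbb E\|\bar r\|\ge yw/5.\tag{6}$$

*Step 2: a bound for large $t$.* Define
$$D'=D+\ell A,\qquad r'(z)=z-\Pi_{D'}(z),\qquad\phi=\|r\|^2-\|r'\|^2,\qquad\Delta=\mathbb E\phi(Z).$$
Since $w(M+A)^2\le w^2-\Delta$,
$$w-w(M+A)\ge\Delta/(2w).\tag{7}$$
For $a\in A$ and $0\le\eta\le\ell$, the point $\Pi_D(z)+\eta a$ lies in $D'$. Thus $\phi\ge2\eta h_A(r)-\eta^2$. Jensen's inequality gives $\mathbb Eh_A(r(Z))\ge t$. Taking $\eta=\min\{t,\ell_0\}$, we get
$$\Delta\ge t\min\{t,\ell_0\}.\tag{8}$$

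*Step 3: a bound for small $t$.* The optimality condition for $\Pi_{D'}(z)$, tested at $\Pi_D(z)+\ell a$, reads $\langle r',r'-r+\ell a\rangle\le0$. Maximizing over $a\in A$ and using $\ell\ge1$ and $h_A\ge0$,
$$\phi=\|r-r'\|^2+2\langle r',r-r'\rangle\ge\|r-r'\|^2+2h_A(r').\tag{9}$$
In particular $\|\nabla\phi\|=2\|r-r'\|\le2\sqrt\phi$, so $\sqrt\phi$ is 1-Lipschitz.

Condition on $X$, fix a unit vector $v$, and let $\zeta=\langle v,Y\rangle$. Replacing this component of $Y$ by an independent copy $\zeta'$ produces a vector $Z'$ that is independent of $\zeta$ and has the same conditional law as $Z$. The Lipschitz bound gives $\phi(Z)\le2\phi(Z')+(\zeta-\zeta')^2$. Since $\mathbb E|\zeta|^3=2\sqrt{2/\pi}$ and $\mathbb E|\zeta|^5=8\sqrt{2/\pi}$,
$$\mathbb E[|\zeta|^3\phi(Z)\mid X]\le8(1+\bar\phi).$$
Integration by parts and Hölder's inequality now give
$$\sqrt2\,\langle v,\bar r-\bar r'\rangle=\mathbb E[\zeta\phi(Z)\mid X]\le\bar\phi^{2/3}\big(8(1+\bar\phi)\big)^{1/3}\le2(\bar\phi^{2/3}+\bar\phi).$$
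Take the supremum over $v$ and average over $X$. Since $h_A$ is convex and 1-Lipschitz, (9) and Jensen's inequality yield
$$t\le\mathbb Eh_A(r'(Z))+\mathbb E\|\bar r-\bar r'\|\le\Delta/2+\sqrt2(\Delta^{2/3}+\Delta).$$
If $\Delta\le1$, the right side is at most $4\Delta^{2/3}$. Hence $\Delta\ge t^{3/2}/8$ whenever $t\le1$.

Together with (8), this shows $\Delta\ge t\,q(t)/8$ for all $t$. By (6) and the monotonicity properties of $q$, we get $\Delta\ge yw\,q(yw)/200$. The lemma follows from (7). ∎

We now prove the theorem. Let $M_0=\{0\}$, $M_j=A_1+\dots+A_j$ and $w_j=w(M_j)$. The sets $M_j$ increase. If $u\notin M_{j-1}$, let $\nu_j$ be the measure that Lemma 1 assigns to $M_{j-1}$. Otherwise let $\nu_j$ be uniform on the sphere. Set
$$y_j=\int h_{A_j}\,d\nu_j\in[0,1],\qquad\tilde y_j=y_j\mathbf 1\{y_j\ge\gamma/2\}.$$
Given $A_1,\dots,A_{j-1}$, the mean of $y_j$ is at least $\gamma$, so the mean of $\tilde y_j$ is at least $\gamma/2$. The conditional mean of $e^{-\tilde y_j}$ is then at most $1-(1-e^{-1})\gamma/2\le e^{-0.3\gamma}$. Markov's inequality gives
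$$\Pr\Big(\sum_{j\le m}\tilde y_j\le\gamma m/5\Big)\le e^{-\gamma m/10}.\tag{10}$$

Let $\Psi(w)=\int_0^w dt/q(\gamma t)$, and suppose $u\notin M_m$. Lemma 1 then applies at every step and gives $w_{j-1}-w_j\ge\tilde y_j\,q(\gamma w_{j-1})/800$. Hence $\Psi(w_{j-1})-\Psi(w_j)\ge\tilde y_j/800$, and $\sum_j\tilde y_j\le800\,\Psi(w_0)$.

Since $w_0\le\sqrt d+\ell_0\|u\|$, integrating over the three pieces of $q$ gives
$$\Psi(w_0)\le\frac{2+\log\ell_0}\gamma+\frac{w_0}{\ell_0}\le\frac{3+\log\ell_0}\gamma+\|u\|.$$
For $C_0$ large enough, $800\,\Psi(w_0)\le\gamma m/5$. The theorem follows from (10). ∎

### A.2 Proof of Theorem 2

We first make Theorem 1 robust to deletions, using the sprinkling argument from percolation theory [1].

**Lemma 2.** *Suppose the hypotheses of Theorem 1 hold with $4C_0$ in place of $C_0$. Except with probability $2^ke^{-\gamma m/20}$, we have $u\in\sum_{i\notin I}A_i$ for every $I$ with $|I|\le k$.*

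*Proof.* Replace each $A_i$ by $\{0\}$ independently with probability $1/2$. By Theorem 1 with $\gamma/2$, the new sum misses $u$ with probability at most $e^{-\gamma m/20}$. If some $I$ violates the conclusion for the original sets, then all its members are replaced with conditional probability at least $2^{-k}$. In that case the new sum misses $u$. ∎

*Removing the constraint.* Extend each loss to $\mathbb R^d$ by
$$F(x;s)=\inf_{y\in\mathcal X}\{F(y;s)+2L\|x-y\|\}.$$
The extension is convex, $2L$-Lipschitz, and unchanged on $\mathcal X$. Let $\bar x=\Pi_{\mathcal X}(x)$. Since $\|y-\bar x\|\le\|y-x\|$ for $y\in\mathcal X$, we have $F(x;s)\ge F(\bar x;s)+L\|x-\bar x\|$. As $L\ge\lambda$, Assumption 1 holds on all of $\mathbb R^d$. After dividing by $4L$, the losses are $\frac12$-Lipschitz and the growth constant is $\gamma=1/(4K)$.

*Centering the subdifferentials.* For finite integrable convex losses, each element of $\partial f(x)$ is the mean of a measurable selection from $\partial F(x;S)$ [6]. Choose $g(s)\in\partial F(x^\star;s)$ with $\mathbb Eg(S)=0$, and put
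$$g_i=g(S_i),\qquad A_i=\partial F(x^\star;S_i)-g_i.$$
Then $0\in A_i\subset\mathbb B(1)$. By dominated convergence, $\mathbb Eh_{A_i}(v)$ is the directional derivative of $f$ at $x^\star$ along $v$. It is therefore at least $\gamma\|v\|$.

*Splitting the sample.* Partition $[n]$ into $J_1,J_2$, each of size at least $n/3$. Let $b=\gamma n/(100C_0)$ and $G=\sum_{i\in J_1}g_i$. For $C$ large enough, $k\le b$. The $g_i$ are independent, centered and of norm at most $1/2$, so the Hilbert-space Hoeffding inequality [17, Theorem 3.5] gives $\Pr(\|G\|>b)\le2e^{-2b^2/n}$.

Condition on the samples in $J_1$, and suppose $\|G\|\le b$. Consider the at most $2dn$ points
$$-G+kg+bz,\qquad g\in\{0\}\cup\{g_i:i\in J_1\},\quad z\in\{\pm e_1,\dots,\pm e_d\}.$$
Each has norm at most $3b$, so for $C$ large enough Lemma 2 applies to it and the sets $(A_i)_{i\in J_2}$. Except with probability $2dn\,2^ke^{-\gamma n/60}$, all these points lie in $\sum_{i\in J_2\setminus I}A_i$ for every $|I|\le k$.

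The vector $\sum_{i\in I\cap J_1}g_i$ is a convex combination of the points $kg$. By convexity, for every such $I$ and $z$,
$$bz-\sum_{i\in J_1\setminus I}g_i\ \in\ \sum_{i\in J_2\setminus I}A_i.$$
Repeat the argument with $J_1$ and $J_2$ exchanged and add the two inclusions. This gives $2bz\in\sum_{i\notin I}\partial F(x^\star;S_i)$ for every $z$, and hence
$$\sum_{i\notin I}\big(F(x;S_i)-F(x^\star;S_i)\big)\ge2b\|x-x^\star\|_\infty\quad\text{for all }x.$$

The total failure probability is at most $4e^{-2b^2/n}+4dn\,2^ke^{-n/(240K)}$. We have $b^2/n\asymp n/K^2$ and $\log(dn)\le\log(1+d/K^2)+\log(n/K)+3\log K$. So the failure probability is at most $\beta$ for $C$ large enough. ∎

### A.3 Proof of Proposition 1

Let $\eta=1/(2n)$ and $N=2^{n+2}$. For $d\ge Cn^5$, there are unit vectors $v_1,\dots,v_N$ with $|\langle v_a,v_{a'}\rangle|\le\eta^2$ for $a\ne a'$. Indeed, normalized random sign vectors work, by Hoeffding's inequality and a union bound. The matrix $V$ with these columns satisfies
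$$\big|\,\|Vc\|-\|c\|\,\big|\le\eta\|c\|_1\quad\text{for all }c\in\mathbb R^N.\tag{11}$$
A sample is a uniformly random subset $s\subset[N]$, with loss
$$F(x;s)=\min_{\operatorname{supp}c\subset s}\{\|x-Vc\|+\eta\|c\|_1\}.$$
This loss is convex, nonnegative and 1-Lipschitz, and it vanishes at $0$. The sample space also contains points of probability zero with losses $\|x-v_a\|$.

Fix $x$, and let $c,c'$ attain the minimum for independent samples $s,s'$. By (11),
$$\|c-c'\|\le F(x;s)+F(x;s'),\qquad\|c\|\ge\|x\|-F(x;s).$$
For $c\ne0$ we have $\|c-c'\|\ge\sum_{a\notin s'}c_a^2/\|c\|$, and the right side has mean $\|c\|/2$ given $s$. Thus $2f(x)\ge(\|x\|-f(x))/2$, that is, $f(x)\ge\|x\|/5$.

With probability at least $1-e^{-4}$, some index $a$ belongs to all $n$ samples. Then $F(v_a;S_i)\le\eta$ for every $i$, which proves the first claim. Now replace one sample by the point with loss $\|x-v_a\|$. The total loss at $v_a$ is below $1/2$, so every minimizer lies within $1/2$ of $v_a$. ∎

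## B Proofs for Section 4

### B.1 Proof of Proposition 2

Let $\mathcal S,\mathcal S'$ differ in at most one entry. Suppose $J$ certifies $x$ for $\mathcal S$ and $J'$ certifies $x'$ for $\mathcal S'$, with $|J|,|J'|\ge n-2\tau$. The datasets agree on at least $n-4\tau-1=n-k$ indices of $J\cap J'$, so $x=x'$. Taking $\mathcal S'=\mathcal S$ shows that the algorithm is well defined.

Let $a(\mathcal S)$ be the least value of $n-|J|$ over certifying sets $J$, capped at $2\tau+1$. Removing the changed index from a certifying set shows that $|a(\mathcal S)-a(\mathcal S')|\le1$. On these two datasets, the output is the same function of the bit $\mathbf 1\{T\ge a\}$.

Shifting $T$ by one changes its point probabilities by a factor of at most $e^\varepsilon$, apart from one endpoint. That endpoint has mass
$$\Pr(T=0)\le\Big(\sum_{j=1}^\tau e^{\varepsilon j}\Big)^{-1}\le\frac\varepsilon{e^{\varepsilon\tau}-1}\le\delta.$$
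This proves privacy.

If $[n]$ certifies a point, the test passes for every $T$. Finally, if $f_{\mathcal S}$ is sharp, every sum of $n-k$ losses grows from the empirical minimizer with constant at least $n\lambda-kL>0$. So $[n]$ certifies that minimizer. ∎

### B.2 Proof of Theorem 3

If the minimum in (2) is attained by its second entry, run Algorithm 1. By Theorem 2, the set $[n]$ certifies $x^\star$ with probability at least $1-\beta$.

Otherwise $\alpha>0$, and we use a folklore conversion to pure privacy. Let $\mathcal N\subset\mathcal X$ be an $\alpha R$-net of size at most $(3/\alpha)^d$. Run Algorithm 1 with parameters $\varepsilon/2$ and $\delta'=\varepsilon\beta/(4|\mathcal N|)$, and round the output to $\mathcal N$. With probability $\beta/2$, return a uniform point of $\mathcal N$ instead.

Let $p,p'$ be the probabilities of a given output on neighboring datasets. Since $p'\ge\beta/(2|\mathcal N|)$,
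$$p\le e^{\varepsilon/2}p'+\delta'\le(e^{\varepsilon/2}+\varepsilon/2)p'\le e^\varepsilon p'.$$
The algorithm is therefore $(\varepsilon,0)$-DP. It uses $k=O(\varepsilon^{-1}(d\log(1/\alpha)+\log(1/\beta)))$, so Theorem 2 with failure probability $\beta/2$ gives accuracy. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 4

By scaling, take $R=\sqrt d$. Let $\rho=8/K^2\le1/4$, so that $\Lambda=\rho d$, and let $\omega=\Lambda^{-1/2}\le1$.

*The instance.* Join two distinct points of $\{\pm1\}^d$ if their Hamming distance is at most $\omega d$. A Hamming ball of this radius has at most $(e/\omega)^{\omega d}$ points. Greedy coloring therefore gives a proper coloring $\chi$ with $Q$ colors, where
$$\log Q\le\omega d\log(e/\omega)\le2d\sqrt\omega=2d\Lambda^{-1/4}.\tag{12}$$
Let $V_a$ be the convex hull of color class $a$. A sample consists of a color $a$ and a vector $y\in\{-1,0,1\}^d$, and its loss is
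$$F(x;(a,y))=\frac L2\bigg[\Big(\sum_{j:\,y_j\ne0}(x_j-y_j)^2\Big)^{1/2}+\operatorname{dist}(x,V_a)\bigg].$$
This loss is convex and $L$-Lipschitz. For $\theta\in\{\pm1\}^d$, let $P_\theta$ be the law of $(\chi(\theta),\xi\odot\theta)$, where the mask $\xi$ has i.i.d. Bernoulli$(\rho)$ entries.

**Lemma 3.** *Under $P_\theta$, Assumption 1 holds with $x^\star=\theta$ and $\lambda=L/K$.*

*Proof.* Clearly $f(\theta)=0$. The norm $N(z)=\mathbb E\|\xi\odot z\|$ satisfies $N(z)\le\sqrt\rho\,\|z\|\le\|z\|/2$.

First take $x\in V_{\chi(\theta)}$. Write $x=\mathbb E\theta'$ for a random $\theta'$ of the same color as $\theta$. Let $z=x-\theta$ and $\pi=\Pr(\theta'\ne\theta)$. Since $|z_j|=2\Pr(\theta'_j\ne\theta_j)$, we have $\|z\|_\infty\le2\pi$ and $\|z\|_1\ge2\pi\omega d$. Therefore
$$\|z\|\ge\|z\|_1/\sqrt d\ge\omega\sqrt d\,\|z\|_\infty=\|z\|_\infty/\sqrt\rho.$$
The variable $Y=\|\xi\odot z\|$ has $\mathbb EY^2=\rho\|z\|^2$ and
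$$\operatorname{Var}(Y^2)\le\rho\|z\|_\infty^2\|z\|^2\le(\mathbb EY^2)^2.$$
By (5), $N(z)\ge\sqrt{\rho/2}\,\|z\|=2\|z\|/K$.

For general $x$, let $\bar x$ be its projection onto $V_{\chi(\theta)}$. Then
$$\frac2Lf(x)=N(x-\theta)+\|x-\bar x\|\ge N(\bar x-\theta)+\frac12\|x-\bar x\|\ge\frac2K\|x-\theta\|.\qquad∎$$

*Decomposing the correlation.* Draw $\theta$ uniformly from the cube, and let $\xi_1,\dots,\xi_n$ be the masks of the samples. Projecting onto $[-1,1]^d$ cannot increase the distance to $\theta$, so we may assume $\hat x\in[-1,1]^d$. Let $U$ be the set of coordinates that no sample reveals. Each coordinate lies in $U$ independently with probability $p=(1-\rho)^n$. The assumption on $n$ gives
$$\rho n\le\tfrac1{16}\log\Lambda\le\Lambda^{1/16},\qquad p\ge e^{-2\rho n}\ge\Lambda^{-1/8}.\tag{13}$$

For each coordinate $j$, define a martingale and its decrements by $W_{0j}=1$ and
$$W_{ij}=\prod_{l\le i}\frac{1-\xi_{lj}}{1-\rho},\qquad D_{ij}=W_{i-1,j}-W_{ij}=W_{i-1,j}\,\frac{\xi_{ij}-\rho}{1-\rho}.$$
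Direct calculation gives
$$W_{nj}=\frac{\mathbf 1\{j\in U\}}p,\qquad\mathbb E|D_{ij}|=2\rho,\qquad\mathbb ED_{ij}^2=\frac\rho{(1-\rho)^i}\le\frac\rho p.$$
Let $\Gamma_i(x)=\frac1d\sum_jD_{ij}x_j\theta_j$. Telescoping yields
$$\frac1d\langle\hat x,\theta\rangle=\frac1{dp}\sum_{j\in U}\hat x_j\theta_j+\sum_{i=1}^n\Gamma_i(\hat x).\tag{14}$$

*The unrevealed coordinates.* Condition on the masks, the coordinates of $\theta$ outside $U$, and the algorithm's randomness. The dataset is now determined by $\chi(\theta)$, so $\hat x$ is one of $Q$ fixed vectors. The coordinates of $\theta$ in $U$ are still uniform. The sub-Gaussian maximal inequality bounds the conditional mean of $\sum_{j\in U}\hat x_j\theta_j$ by $\sqrt{2|U|\log Q}$. By Jensen's inequality, (12) and (13),
$$\frac1{dp}\,\mathbb E\sum_{j\in U}\hat x_j\theta_j\le\sqrt{\frac{2\log Q}{dp}}\le2\Lambda^{-1/16}.\tag{15}$$

*The contribution of one sample.* Let $\hat x^{(i)}$ be the output when sample $i$ is replaced by $(\chi(\theta),0)$. Given $\theta$, the other masks and $\hat x^{(i)}$, the variables $D_{i1},\dots,D_{id}$ are independent and centered. Hence
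$$\mathbb E\,\Gamma_i(\hat x^{(i)})^2\le\frac\rho{dp}=\frac{\rho^2}{\Lambda p}.$$
Now condition on $\theta$ and all the masks. Apply (3) to $\psi=|\Gamma_i|$, whose supremum on $[-1,1]^d$ is $\frac1d\sum_j|D_{ij}|$. Averaging gives
$$\mathbb E|\Gamma_i(\hat x)|\le\frac{e^\varepsilon\rho}{\sqrt{\Lambda p}}+2\delta\rho.$$
Summing over $i$ and using (13), (14) and (15),
$$\frac1d\,\mathbb E\langle\hat x,\theta\rangle\le2\Lambda^{-1/16}+e^\varepsilon\Lambda^{-3/8}+\frac\delta8\log\Lambda.$$
By Cauchy–Schwarz, $\|\hat x-\theta\|\ge R(1-\langle\hat x,\theta\rangle/d)$. This proves (a).

*Exact recovery.* Under the conditioning used for (15), the probability that $\hat x=\theta$ is at most $Q2^{-|U|}$. A Chernoff bound gives $\Pr(|U|<dp/2)\le e^{-dp/8}$. Therefore
$$\Pr(\hat x=\theta)\le\exp\big(-d\Lambda^{-1/8}/8\big)+\exp\big(2d\Lambda^{-1/4}-d\Lambda^{-1/8}/3\big).$$
Since $d\ge\Lambda$, this is at most $1/2$ for large $\Lambda$, which proves (b). ∎

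### C.2 Proof of Theorem 5

Take the sample space $\mathbb B(R)\cup\{\bot\}$, with $F(x;s)=L\|x-s\|$ and $F(x;\bot)=0$. Consider any $(\varepsilon,\delta)$-DP, $(\alpha,\beta)$-accurate algorithm using $n$ samples.

*The first bound.* Let $P_\pm$ put mass $\frac12(1+1/K)$ on $\pm Re_1$ and the remaining mass on $\mp Re_1$. By the triangle inequality, Assumption 1 holds with $x^\star=\pm Re_1$. The algorithm yields a test between $P_+^n$ and $P_-^n$ whose two error probabilities sum to at most $2\beta$.

By the Bretagnolle–Huber inequality [21, Lemma 2.6], this sum is at least $\frac12\exp(-nD_{\rm KL}(P_+\|P_-))$. Since $D_{\rm KL}(P_+\|P_-)=\frac1K\log\frac{K+1}{K-1}\le3/K^2$, the first bound follows.

*The second bound.* For $\theta\in\mathbb B(R)$, let $P_\theta$ put mass $1/K$ on $\theta$ and the remaining mass on $\bot$. Then $f(x)=\lambda\|x-\theta\|$. Let $E_\theta$ be the event $\|\hat x-\theta\|\le\alpha R$.

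If $\alpha>0$, a volume argument gives $M\ge(2\alpha)^{-d}\ge\alpha^{-d/2}\ge2$ points at pairwise distances greater than $2\alpha R$. Their events are disjoint. Fix one of these points, $\theta_0$. Accuracy implies that another one, $\theta$, satisfies
$$p_0:=\Pr\nolimits_{\theta_0}(E_\theta)\le\beta/(M-1)\le2\beta\alpha^{d/2}.$$
If $\alpha=0$, there are uncountably many disjoint events, so we may take $p_0=0$.

Couple the datasets from $P_\theta$ and $P_{\theta_0}$ so that $\bot$ occupies the same positions. By Markov's inequality, they differ in at most $10n/K$ entries with probability at least $0.9$. With $G=e^{10\varepsilon n/K}$, accuracy and (4) give
$$0.8\le Gp_0+(G-1)\delta/\varepsilon.$$
One of the two terms is at least $0.4$. If it is the first, then $G\ge\alpha^{-d/2}/(5\beta)\ge(\alpha^d\beta)^{-1/4}$. If it is the second, then $G\ge1+0.4\,\varepsilon/\delta\ge(1+\varepsilon/\delta)^{1/4}$. Taking logarithms proves the second bound. ∎
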